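# An infeasibility guided search algorithm for warm-started and dynamic resource allocation with nested bound constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of $B$ indivisible units to $n$ activities with separable convex costs, given by value oracles, under $m$ pairs of bounds on prefix sums. Wu, Nip and He solve this problem in $\Theta(\max\{n^2\log\frac Bn,n^2\})$ time by repeatedly optimizing a relaxation and inspecting the violated bounds. We show that no relaxation has to be optimized: each activity can run its own binary search, steered by the violations of the current guesses.

Let $x^*$ be the optimum of a feasible instance under a fixed tie-breaking rule. Give each activity any binary search tree that can be navigated in constant time per step, and let $H$ be the total depth of the values $x_i^*$. We find $x^*$ deterministically in $O(n+H\log(m+2))$ time with $O(n+H)$ function evaluations. From a starting point $\hat x$, one can make $H=O(D)$, where $D=\sum_i\log(1+|x_i^*-\hat x_i|)$. The resulting time is optimal in terms of $n$ and $D$ when $m$ is bounded. After $r$ edits that leave an instance feasible, we restore optimality in $O((r+D)\log n)$ time, with $D$ measured from the previous solution. For deterministic comparison-based algorithms, this is optimal in terms of $n$ and $r+D$ when $r+D\le n^{1-\gamma}$ for a fixed $\gamma>0$. The bound of $O(n+H)$ evaluations extends to all integer polymatroid constraints.

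*Key words:* resource allocation; nested constraints; re-optimization; output-sensitive algorithms; soft heaps

## 1. Introduction

Inventory limits in production planning and time windows in speed optimization both restrict how much of a resource has been used by each stage of a process. With convex costs and an indivisible resource, they lead to the model

$$
\begin{aligned}
\min\quad & f(x)=\sum_{i=1}^n f_i(x_i) && &&\text{(1a)}\\
\text{s.t.}\quad & \sum_{i=1}^n x_i=B, && &&\text{(1b)}\\
& a_k\le\sum_{i=1}^k x_i\le b_k, && k=1,\dots,n-1, &&\text{(1c)}\\
& 0\le x_i\le d_i,\quad x_i\in\mathbb Z, && i=1,\dots,n. &&\text{(1d)}
\end{aligned}
$$

Following Wu et al. (2021), we call it DRAP-NC. We allow $a_k=-\infty$ and $b_k=+\infty$, and let $m$ count the indices in (1c) with a finite bound.

The algorithm DCA of Wu et al. solves the problem without (1c), fixes a most violated bound at equality, and recurses on both sides. Its correctness theorem requires the exact optimum of each relaxation. This makes DCA quadratic in the worst case. It also leaves no way to use a good guess of the answer, although routing and learning methods solve long sequences of similar instances.

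We extract information from *arbitrary* trial vectors instead. A minimal violated interval identifies a coordinate that is too small or too large, and says which. The coordinates can therefore follow unrelated one-dimensional search strategies without ever taking a wrong turn.

Throughout, $x^*$ is the optimum selected by a fixed tie-breaking rule, logarithms are binary, and

$$
D(x,x')=\sum_{i=1}^n\log(1+|x_i-x'_i|).
$$

For feasible instances in the unit-cost value-oracle model, our contributions are as follows.

1. Given binary search trees navigable in constant time per step, in which the values $x_i^*$ have total depth $H$, we solve DRAP-NC in $O(n+H\log(m+2))$ time with $O(n+H)$ evaluations. Suitable trees give $H\le4D(\hat x,x^*)$ for any integer $\hat x$ within the variable bounds, or $H\le\sum_i\log(1/p_i(x_i^*))$ for predicted distributions $p_i$.
2. After $r$ edits, we update the optimum in $O((r+D)\log n)$ time, where $D$ is the distance between the old and new solutions. Edits can change costs or bounds, insert or delete activities, and split or join sequences.
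3. We prove that $\Omega(D)$ evaluations are necessary. We also show that the update time is optimal for deterministic comparison-based algorithms when $r+D\le n^{1-\gamma}$ for a fixed $\gamma>0$.
4. We extend the search procedure and its evaluation bound to integer polymatroids.

Section 2 reviews earlier work. Section 3 presents the algorithm, and Section 4 proves the theorem behind it. Section 5 treats running time, re-optimization and lower bounds. Section 6 covers submodular constraints, and Section 7 concludes.

## 2. Literature review

Without (1c), the problem amounts to selection from $n$ sorted lists. It can be solved in $O(\max\{n\log\frac Bn,n\})$ time (Frederickson and Johnson 1982, Hochbaum 1994). Kaplan et al. (2019) obtained the output-sensitive bound $O(n+\sum_i\log(1+x_i^*))$ using the soft heap of Chazelle (2000). Their bound is the case $m=0$, $\hat x=0$ of Corollary 1 below.

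For nested upper bounds alone, Vidal et al. (2016) gave an $O(n\log m\log\frac Bn)$ algorithm. For two-sided bounds, the algorithm MDA of Vidal et al. (2019) takes $O(n\log m\log B)$ time. Splitting at a most violated bound is due to van der Klauw et al. (2017) for continuous variables and Wu et al. (2021) for integer variables. Faster methods exist in special cases. Continuous quadratic problems take $O(n\log n)$ time (Schoot Uiterkamp et al. 2021). Unit-time scheduling, which has binary variables and one-sided bounds, takes linear time (Berendsohn et al. 2026, who also credit independent work of Görgens).

The closest work on warm starts is by Oki and Sakaue (2023). Their bounds are $O(n\|x^*-\hat x\|_1)$ for nested and laminar problems and $O(n+\|x^*-\hat x\|_1\log n)$ without (1c). Our dependence on each coordinate's error is logarithmic rather than linear. Harks et al. (2018) showed that polymatroid optima can be repaired by elementary exchanges after small parameter changes. We allow changes of any size.

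Several of our ingredients have earlier sources. The rules for infeasible vectors are versions of the cut and cycle rules for matroids. For $m=0$, they resemble the folklore selection method that compares the middle elements of sorted lists. The rule for feasible vectors is the minimizer-cut property of Shioura (1998). The choice of indices in Section 4 follows Wu et al. (2021). Section 5.1 combines the expansion of corrupted heap items (Kaplan et al. 2019) with backtracking search (Feige et al. 1994). To our knowledge, this combination, which treats corruptions as a limited supply of false answers, is new.

## 3. An infeasibility guided search algorithm

Write $[s:e]=\{s,\dots,e\}$ and $x[s:e]=\sum_{i=s}^e x_i$, and let $\mathbf e_i$ be the $i$th unit vector. Put $a_0=b_0=0$ and $a_n=b_n=B$. We make three assumptions.

1. The instance is feasible, $n\ge2$, and all finite constraint data, including every $d_i$, are integers.
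2. Each $f_i$ is convex. An evaluation, arithmetic operation or comparison takes constant time.
3. Activity $i$ has a binary search tree $T_i$ on the nodes $[0:d_i]$. Its root and the children of a visited node can be generated in constant time. The tree need not be stored or balanced.

Call $(i,k)$, for $1\le k\le d_i$, a *unit* of activity $i$, with cost $f_i(k)-f_i(k-1)$. Give the activities distinct permanent integer labels. Order units by cost, then by label, then by $k$, and denote this order by $\prec$. Convexity gives $(i,k)\prec(i,k+1)$.

A *trial vector* is any vector satisfying (1d). A trial vector $t$ *contains* $(i,k)$ if $t_i\ge k$. Define

$$
\operatorname{next}_i(t)=(i,t_i+1),\qquad \operatorname{last}_i(t)=(i,t_i),
$$

with $\operatorname{next}_i(t)=+\infty$ if $t_i=d_i$ and $\operatorname{last}_i(t)=-\infty$ if $t_i=0$. For feasible $t$, call $(i,j)$ an *improving pair* if $t-\mathbf e_i+\mathbf e_j$ is feasible and $\operatorname{next}_j(t)\prec\operatorname{last}_i(t)$.

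The following facts are standard in discrete convex analysis.

**Proposition 1.** *(a) If $x,x'$ are feasible and $x_i>x'_i$, there is $j$ with $x_j<x'_j$ such that $x-\mathbf e_i+\mathbf e_j$ and $x'+\mathbf e_i-\mathbf e_j$ are feasible.*

*(b) Exactly one feasible vector $x^*$ has no improving pair, and it is optimal.*

*Proof.* (a) Let $E_k=x[1:k]-x'[1:k]$, so $E_0=E_n=0$ and $E_i>E_{i-1}$. If $E_i>0$, take the first $j>i$ with $x_j<x'_j$. Then $E_k>0$ on $[i:j-1]$. Otherwise $E_{i-1}<0$, and we take the last $j<i$ with $x_j<x'_j$. Then $E_k<0$ on $[j:i-1]$. In both cases, every coordinate and prefix sum of the new vectors lies between those of $x$ and $x'$.

(b) Among the optimal solutions, choose $x^*$ to minimize the label-weighted sum of coordinates. It has no improving pair. If another feasible $x$ had none, applying (a) to $x$ and $x^*$ would give the contradiction

$$
\operatorname{last}_i(x)\prec\operatorname{next}_j(x)\preceq\operatorname{last}_j(x^*)\prec\operatorname{next}_i(x^*)\preceq\operatorname{last}_i(x).\qquad\square
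$$

Let $h_i$ be the depth of $x_i^*$ in $T_i$, with the root at depth zero, and let $H=\sum_i h_i$.

For a trial vector $t$, a nonempty interval $[s:e]$ is *underfull* if $t[s:e]<a_e-b_{s-1}$ and *overfull* if $t[s:e]>b_e-a_{s-1}$. In either case it is *violated*. A violated interval is *minimal* if no proper subinterval is violated. The vector $t$ is feasible exactly when it has no violated interval.

For feasible $t$ with prefix sums $y_k=t[1:k]$, we also define two intervals around each activity $i$:

- $\operatorname{Out}(i)=[s:e]$, where $s-1$ is the last index below $i$ with $y_{s-1}=b_{s-1}$, and $e$ is the first index at least $i$ with $y_e=a_e$.
- $\operatorname{In}(i)$ is defined in the same way with $a$ and $b$ interchanged.

Moving a unit from $i$ to $j$ lowers $y_i,\dots,y_{j-1}$ if $i<j$ and raises $y_j,\dots,y_{i-1}$ if $j<i$. Also, an interval is violated by $t-\mathbf e_i$ exactly when it contains $i$ and satisfies $y_{s-1}=b_{s-1}$ and $y_e=a_e$. The symmetric statement holds for $t+\mathbf e_i$. We obtain two facts.

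**(P1)** The move from $i$ to $j$ respects (1c) if and only if $j\in\operatorname{Out}(i)$, or equivalently $i\in\operatorname{In}(j)$. In that case $\operatorname{In}(i)\subseteq\operatorname{In}(j)$.

**(P2)** If $t_i>0$, then $\operatorname{Out}(i)$ is a minimal violated interval of $t-\mathbf e_i$ and is underfull. If $t_i<d_i$, then $\operatorname{In}(i)$ is a minimal violated interval of $t+\mathbf e_i$ and is overfull.

**Algorithm 1.** Set each $t_i$ to the root of $T_i$. Repeat the applicable step.

1. If $t$ is infeasible, find a minimal violated interval $R$.
   - If $R$ is underfull, choose $k\in R$ with the smallest $\operatorname{next}_k(t)$ and move $t_k$ to its right child.
   - If $R$ is overfull, choose $k\in R$ with the largest $\operatorname{last}_k(t)$ and move $t_k$ to its left child.
2. If $t$ is feasible and has an improving pair $(i,j)$, choose $k\in\operatorname{Out}(i)$ with the smallest $\operatorname{next}_k(t)$ and move $t_k$ to its right child.
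3. If $t$ is feasible and has no improving pair, return $t$.

**Theorem 1.** *For every choice of search trees, Algorithm 1 returns $x^*$ after exactly $H$ moves. It evaluates $f_i$ only at the nodes on the path from the root of $T_i$ to $x_i^*$ and at their adjacent integers. In particular, it needs at most $3(n+H)$ evaluations.*

Thus each activity makes the same guesses as a stand-alone search that is told after every guess whether $x_i^*$ is higher or lower. The reason is the following theorem.

**Theorem 2.** *Let $R$ be a minimal violated interval of a trial vector $t$, and let $z$ be a unit of an activity in $R$.*

*(a) If $R$ is underfull, then $\min_{j\in R}\operatorname{next}_j(t)$ is finite. If $z$ is at most this minimum, then $x^*$ contains $z$.*

*(b) If $R$ is overfull, then $\max_{j\in R}\operatorname{last}_j(t)$ is finite. If $z$ is at least this maximum, then $x^*$ does not contain $z$.*

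*Proof of Theorem 1.* By Theorem 2, Step 1 moves right only when $x_k^*>t_k$ and left only when $x_k^*<t_k$. In Step 2, (P1) gives

$$
\operatorname{next}_k(t)\preceq\operatorname{next}_j(t)\prec\operatorname{last}_i(t)=\operatorname{next}_i(t-\mathbf e_i).
$$

By (P2), Theorem 2(a) applies to $t-\mathbf e_i$ and $z=\operatorname{next}_k(t)$. Hence $x_k^*>t_k$. Inductively, every move follows the path to $x_k^*$, so the required child exists. By Proposition 1(b), the algorithm stops exactly when all these paths are complete. $\square$

Before proving Theorem 2, we explain how to carry out the steps.

### 3.1. Implementation of Algorithm 1

Store the activities, in order, at the leaves of a balanced binary tree, which we call the *range tree*. A node representing $[s:e]$ stores $t[s:e]$, the smallest next unit, the largest last unit, and

$$
\alpha=\max_{k\in[s:e]}(a_k-t[s:k]),\qquad
\beta=\min_{k\in[s:e]}(b_k-t[s:k]).
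$$

These fields are computed from those of the children in constant time. For an arbitrary interval, they can be assembled in $O(\log n)$ time.

*Violated intervals.* Let $W_k=[a_k-t[1:k],\,b_k-t[1:k]]$. Then $[s:e]$ is violated exactly when $W_{s-1}\cap W_e=\emptyset$. Since $W_0=\{0\}$, the vector $t$ is feasible exactly when all the $W_k$ have a common point.

If they do not, find the smallest $e$ with $W_0\cap\dots\cap W_e=\emptyset$. Then find the largest $s$ with $W_{s-1}\cap\dots\cap W_e=\emptyset$. Both conditions are monotone, so each search takes $O(\log n)$ time. Removing either end of $W_{s-1},\dots,W_e$ leaves a family with a common point. Real intervals with empty intersection include two disjoint members, so the two ends are the only disjoint pair. Hence $[s:e]$ is a minimal violated interval.

For feasible $t$, similar searches for the nearest tight bounds give $\operatorname{In}(i)$ and $\operatorname{Out}(i)$.

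*Improving pairs.* Call $(i,j)$ an *inversion* if $i<j$ and $\operatorname{next}_j(t)\prec\operatorname{last}_i(t)$. The *cuts* of a node are the indices attaining its $\alpha$. An inversion is *open* if no cut lies in $[i:j-1]$. Each node additionally stores:

- one inversion and one open inversion, if they exist;
- the smallest next unit up to and including its first cut;
- the largest last unit after its last cut.

Within each child, the parent's cuts are either that child's cuts or none. An open inversion of the parent therefore lies within one child, where it is recorded, or crosses between the children. For the second case, compare the largest last unit after the parent's cuts in the left child with the smallest next unit up to the parent's first cut in the right child. A child containing no cut of the parent contributes its overall extreme. Ordinary inversions are handled likewise, so all fields combine in constant time.

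When $t$ is feasible, the root has $\alpha=0$ and its cuts are the tight lower bounds. Its open inversions are exactly the improving pairs with $i<j$. Symmetric fields based on $\beta$ detect those with $i>j$.

Building the range tree takes $O(n)$ time, and a move changes one leaf. We have proved the following.

**Proposition 2.** *After $O(n)$ initialization time, each iteration of Algorithm 1 takes $O(\log n)$ time.*

## 4. Proof of Theorem 2

We first prove (a). Let $R=[s:e]$ and $y_k^*=x^*[1:k]$. Since

$$
x^*[s:e]\ge a_e-b_{s-1}>t[s:e],
$$

some $j\in R$ has $t_j<x_j^*\le d_j$. The minimum is therefore finite.

Let $z$ belong to activity $i\in R$ and be at most this minimum. Suppose that $x^*$ does not contain $z$. Then $x_i^*<d_i$ and $\operatorname{next}_i(x^*)\preceq z$.

Let $I$ be the largest index in $[s:i-1]$ with $y_I^*=a_I$, or $I=s-1$ if there is none. Let $J$ be the smallest index in $[i:e-1]$ with $y_J^*=b_J$, or $J=e$ if there is none.

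We claim that $x_j^*\le t_j$ for every $j\in[I+1:J]$. Otherwise,

$$
\operatorname{next}_i(x^*)\preceq z\preceq\operatorname{next}_j(t)\preceq\operatorname{last}_j(x^*).
$$

This is impossible for $j=i$. For $j\ne i$, move one unit of $x^*$ from $j$ to $i$. If $j<i$, the prefix sums that decrease have indices in $[I+1:i-1]$, where no lower bound is tight. If $j>i$, those that increase have indices in $[i:J-1]$, where no upper bound is tight. Thus $(j,i)$ is an improving pair of $x^*$, a contradiction. Summing the claim gives

$$
t[I+1:J]\ge y_J^*-y_I^*. \tag{2}
$$

If $I\ge s$, then $[s:I]$ is a proper subinterval of $R$ and is not underfull. Since $a_I=y_I^*$,

$$
t[s:I]\ge y_I^*-b_{s-1}. \tag{3}
$$

If $I=s-1$, the left side of (3) is zero, and (3) follows from the feasibility of $x^*$. The same reasoning at the other end yields

$$
t[J+1:e]\ge a_e-y_J^*. \tag{4}
$$

Adding (2)–(4) gives $t[s:e]\ge a_e-b_{s-1}$. This contradicts the assumption that $R$ is underfull.

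The argument used only that $\prec$ increases along each activity and that $x^*$ is feasible with no improving pair. For (b), substitute $d-x$ for $x$, identify $(i,k)$ with $(i,d_i+1-k)$, and reverse $\prec$. Both properties are preserved. Overfull intervals become underfull, and contained units become missing units. Part (a) now gives (b). $\square$

## 5. Time complexity

Theorem 1 and Proposition 2 give a running time of $O(n+H\log n)$. A variant of the algorithm replaces $n$ by the number of constraints inside the logarithm.

**Theorem 3.** *Under the assumptions of Section 3, $x^*$ can be computed deterministically in $O(n+H\log(m+2))$ time with $O(n+H)$ evaluations. The value of $H$ need not be known.*

**Corollary 1.** *(a) From any trial vector $\hat x$, feasible or not, $x^*$ can be computed in $O(n+D(\hat x,x^*)\log(m+2))$ time.*

*(b) Let $p_i$ be a positive probability distribution on $[0:d_i]$ whose median on any interval is available in constant time. Then $x^*$ can be computed in time*

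$$
O\Big(n+\log(m+2)\sum_i\log\frac1{p_i(x_i^*)}\Big).
$$

*Proof.* (a) Use doubling search (Bentley and Yao 1976). The root of $T_i$ is $\hat x_i$. On each side, try offsets $1,2,4,\dots$, truncating at the end of the range, and bisect once the target is passed. Offset $1$ has depth $1$, and offset $g\ge2$ has depth at most $2\lceil\log g\rceil$. Thus $H\le4D(\hat x,x^*)$.

(b) Root every subtree at its weighted median (Mehlhorn 1975). A subtree at depth $h$ has probability at most $2^{-h}$, so $h_i\le\log(1/p_i(x_i^*))$. $\square$

With $\hat x=0$, concavity gives $D(0,x^*)\le n\log(1+B/n)$. Even without a prediction, the running time is therefore within the bounds of DCA and MDA.

### 5.1. Proof of Theorem 3

We allow a small number of wrong moves in exchange for cheaper selection. First we make the individual searches tolerate them.

A *searcher* for activity $i$ displays a proposal $t_i$ and updates it on receiving a signal. The signal *higher* is true if $x_i^*>t_i$, and *lower* is true if $x_i^*<t_i$. All other signals are false, including every signal received when $t_i=x_i^*$.

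**Proposition 3.** *There is a searcher using constant time per signal with the following property. At any moment, if $L_i$ of its signals have been false, it has received at most $3h_i+5L_i$ signals.*

*Proof.* The searcher walks on $T_i$ in rounds, starting at the root. For a node $v$, let $v^+$ be its smallest ancestor larger than $v$, if one exists.

A round at $v$ starts by proposing $v$. Suppose the signal is *higher*. If $v^+$ does not exist, go to the right child. Otherwise propose $v^+$, and then go to the right child of $v$ on *lower* and to the parent of $v$ on *higher*. An initial signal *lower* is treated symmetrically. If a required child is absent, stay at $v$. Keeping the current path and its bounding ancestors on a stack gives constant time per signal.

A completed round with only true signals reduces the tree distance to $x_i^*$ by one. Any other round increases it by at most one. Hence at most $h_i+2L_i$ rounds are completed, and at most $2h_i+4L_i+1$ signals are received. If $h_i=L_i=0$, no signal has been received. Otherwise this count is at most $3h_i+5L_i$. $\square$

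We use soft heaps in the following form (Kaplan et al. 2013; see Kaplan et al. 2019, Section 2, for reporting corruptions). A soft min-heap with parameter $0<\varepsilon<1/2$ may raise keys during insertions and deletions. An item whose key has been raised is *corrupted*, remains so, and is reported when this first happens. Find-min and delete-min refer to an item of smallest current key. After $N$ insertions, at most $\varepsilon N$ items in the heap are corrupted. Insertion and find-min take $O(1)$ amortized time, and delete-min takes $O(\log(1/\varepsilon))$ amortized time. Soft max-heaps are symmetric.

The $m$ constraints divide the activities into $m+1$ consecutive *groups*. Violated intervals are unions of groups. So are $\operatorname{In}(i)$ and $\operatorname{Out}(i)$, which depend only on the group of $i$. Give each group a soft min-heap and a soft max-heap with

$$
\varepsilon=\frac1{20(m+2)}.
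$$

Whenever searcher $i$ makes a proposal, insert $\operatorname{next}_i(t)$ into its group's min-heap and $\operatorname{last}_i(t)$ into its max-heap, omitting infinite values. These items are *live* until that searcher's next signal. They then become *dead*, but stay in the heaps unless deleted by the steps below.

Let $\nu(G)$ be the smallest current key in the min-heap of group $G$, and let $\lambda(G)$ be the largest in its max-heap. Empty heaps give $+\infty$ and $-\infty$, respectively. For a union of groups $R$, the operation PopMin$(R)$ performs delete-min in a group of $R$ with smallest $\nu$. PopMax$(R)$ is symmetric.

When $t$ is feasible, call $(G,G')$ an *apparent pair* if $G'\subseteq\operatorname{Out}(G)$ and $\nu(G')\prec\lambda(G)$. The two groups may coincide.

**Algorithm 2.** Initialize the searchers and heaps. Repeat Step 1 followed by the applicable one of Steps 2–4.

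1. While some live item has been deleted or corrupted, signal its searcher and insert the items of the new proposal. The signal is *higher* for a min-heap item and *lower* for a max-heap item.
2. If $t$ is infeasible, find a minimal violated interval $R$. Execute PopMin$(R)$ if it is underfull and PopMax$(R)$ if it is overfull.
3. If $t$ is feasible and has an apparent pair $(G,G')$, let $z=(i,k)$ be the unit that PopMax$(\operatorname{In}(G'))$ would delete. If $k>t_i$, perform that deletion. Otherwise execute PopMin$(\operatorname{Out}(i))$.
4. If $t$ is feasible and has no apparent pair, return $t$.

After Step 1, every live item is present and uncorrupted. Therefore

$$
\nu(G)\preceq\operatorname{next}_j(t)
\quad\text{and}\quad
\lambda(G)\succeq\operatorname{last}_j(t)
\qquad(j\in G). \tag{5}
$$

Every improving pair thus gives an apparent pair, so Step 4 can return only $x^*$.

**Proposition 4.** *Every unit deleted from a min-heap is contained in $x^*$. No unit deleted from a max-heap is contained in $x^*$.*

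*Proof.* An item's original key is at most its current key in a min-heap and at least its current key in a max-heap. For Step 2, the claim follows from (5) and Theorem 2.

In Step 3, first suppose $k>t_i$. By (5), $z\succeq\operatorname{last}_j(t)$ throughout $\operatorname{In}(G')$, which contains $\operatorname{In}(i)$ by (P1). Also $z\succeq(i,t_i+1)=\operatorname{last}_i(t+\mathbf e_i)$. By (P2) and Theorem 2(b), applied to $t+\mathbf e_i$, the optimum does not contain $z$.

Now suppose $k\le t_i$. By (P1), $G\subseteq\operatorname{In}(G')$ and $G'\subseteq\operatorname{Out}(i)$. The deleted unit $z'$ therefore satisfies

$$
z'\preceq\nu(G')\prec\lambda(G)\preceq z\preceq\operatorname{last}_i(t)=\operatorname{next}_i(t-\mathbf e_i).
$$

By (5), also $z'\preceq\operatorname{next}_j(t)$ for all $j\in\operatorname{Out}(i)$. Apply (P2) and Theorem 2(a) to $t-\mathbf e_i$. $\square$

*Proof of Theorem 3.* At any moment, let $S$ be the number of signals sent and $L$ the number of false ones. By Proposition 4, an item that causes a false signal is never deleted. It must therefore be corrupted and still in its heap. Each item causes at most one signal, and there have been at most $2(n+S)$ insertions. Hence

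$$
L\le2\varepsilon(n+S).
$$

Proposition 3 gives

$$
S\le3H+5L\le3H+\frac{n+S}{2(m+2)},
\qquad\text{so}\qquad
S\le4H+\frac n{m+2}. \tag{6}
$$

Each execution of Step 2 or 3 deletes an item that is dead by the end of the following Step 1. At most $2S$ items die. The algorithm therefore terminates after at most $2S$ deletions.

Use the range tree of Section 3.1 with one leaf per group, and with $\nu,\lambda$ in place of next and last. One additional field records a group with $\nu(G)\prec\lambda(G)$, if there is one. Step 1 is driven by a list of deleted and newly corrupted items. Initialization costs $O(n)$, and each signal or deletion costs $O(\log(m+2))$ amortized time. By (6), the total is $O(n+H\log(m+2))$. There are at most $3(n+S)$ evaluations. $\square$

### 5.2. Re-optimization

In this subsection all bounds are finite. Represent an instance as a list of records

$$
(f_i,\ d_i,\ a_i-a_{i-1},\ b_i-b_{i-1}).
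$$

An *edit* replaces, inserts or deletes one record, splits a list, or joins two lists. Records are addressed by position. Changing a cost, a bound or $B$ takes at most two edits. Shifting all bounds from some index onward, as a demand change does in production planning, takes one.

Each activity retains its label and its last assigned value, and a new activity starts at zero. Let $n$ bound the lengths of the lists involved.

**Theorem 4.** *After linear-time initialization of the lists and their assigned values, the following holds for every batch of $r\ge1$ edits. If a resulting list describes a feasible instance and has assigned values $\hat x$, its optimum $x^*$ can be computed in*

$$
O\big((r+D(\hat x,x^*))\log n\big)
$$

*worst-case time with $O(r+D(\hat x,x^*))$ evaluations. This includes performing the edits and listing the changed coordinates.*

*Proof.* Maintain each range tree as a balanced tree supporting split and join in $O(\log n)$ time (Tarjan 1983). At a node $[s:e]$, also store the sums of the bound increments, and measure $\alpha$ and $\beta$ relative to $a_{s-1}$ and $b_{s-1}$. Every field then depends only on the records and values below that node. An edit costs $O(\log n)$ time and $O(1)$ evaluations, whether or not the intermediate list is feasible. If $d_i$ falls below the assigned value, reduce that value to $d_i$ at the end of the batch. This does not increase its distance from $x_i^*$.

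Run Algorithm 1 on the existing range tree, with doubling trees rooted at the assigned values. Create the search state of an activity only when it first moves, and discard these states afterward. Theorem 1 and the proof of Corollary 1 bound the number of moves by $4D(\hat x,x^*)$. Proposition 2 completes the proof. $\square$

### 5.3. Lower bounds

**Proposition 5.** *(a) Fix any constraints and feasible vectors $\hat x,x$. Consider an algorithm that knows these data and, for every objective, finds an optimum with probability at least $2/3$. It needs $\Omega(D(\hat x,x))$ expected evaluations on some objective whose optima all lie coordinatewise between $\hat x$ and $x$.*

*(b) Fix $\gamma>0$, and let $k\le n^{1-\gamma}$ divide $n$. A deterministic re-optimization algorithm that branches on function values only through comparisons needs $\Omega(k\log n)$ time on some batch with $r+D\le k+1$.*

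*Proof.* (a) By symmetry, assume that $P=\{i:x_i>\hat x_i\}$ contributes at least half of $D(\hat x,x)$. For $i\in P$, put $q_i=\lfloor\log(1+x_i-\hat x_i)\rfloor$. Then $Q=\sum_{i\in P}q_i\ge D(\hat x,x)/4$.

Choose $v_i$ independently and uniformly from $I_{i,0}=[\hat x_i:\hat x_i+2^{q_i}-1]$. Let $I_{i,0}\supset\dots\supset I_{i,q_i}=\{v_i\}$ be the successive halves containing $v_i$. At integers, set

$$
f_i(u)=\max_{0\le\ell\le q_i}(d_i+1)^{-\ell}\operatorname{dist}(u,I_{i,\ell}),
$$

and interpolate linearly. This function is convex, nonnegative, and zero only at $v_i$. For $i\notin P$, let $f_i$ be the distance to the interval between $x_i$ and $\hat x_i$.

Starting from $x$, apply Proposition 1(a) toward $\hat x$ until each coordinate in $P$ equals $v_i$. Only coordinates outside $P$ increase, and none passes $\hat x_i$. This gives a feasible vector of cost zero. All optima therefore agree with $v$ on $P$ and lie between $\hat x$ and $x$.

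It suffices to consider integer queries, since two of them simulate any other query. At an integer $u\ne v_i$, the maximum is attained at the first $\ell$ with $u\notin I_{i,\ell}$. Outside $I_{i,0}$, the answer is independent of $v_i$. Inside, it is determined by the binary digits of $v_i-\hat x_i$ up to their first disagreement with $u-\hat x_i$. Reveal those digits to the algorithm.

The remaining digits stay uniform, and a query reveals at most two new digits in expectation. If any digit remains hidden, the output is correct with probability at most $1/2$. Thus all $Q$ digits are revealed with probability at least $1/3$. This requires at least $Q/6$ integer queries in expectation.

(b) Take $d_i=1$, nonrestrictive prefix bounds and $B=0$. In $n/k$ batches of $k$ edits, install linear costs with distinct slopes. In $n/k$ further batches, raise $B$ by $k$ each time. Every batch has $r+D\le k+1$. The outputs sort the slopes into consecutive groups of size $k$. There are

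$$
\frac{n!}{(k!)^{n/k}}\ge\Big(\frac n{3k}\Big)^n
$$

possible outputs, so some input requires $\Omega(n\log n)$ comparisons. One of its $2n/k$ batches requires $\Omega(k\log n)$. $\square$

Writing a complete solution takes $\Omega(n)$ time. Part (a) therefore shows that Corollary 1(a) is optimal in terms of $n$ and $D$ when $m$ is bounded.

### 5.4. Two examples

Instance (6) of Wu et al. (2021) forces DCA to spend $\Theta(n^2\log n)$ time. Its prefix windows have width one, and its lower bounds form a feasible path. Starting from that path, every coordinate is within one of its optimal value. Algorithm 1 makes at most $n$ moves and takes $O(n\log n)$ time.

Now suppose that each $x_i^*$ lies in a sorted list of $q$ known candidates, such as the values from earlier scenarios. Place these candidates in a balanced tree at the top of $T_i$, with all other values below them. Then $H\le n\log q$. For bounded $q$, we use $O(n)$ evaluations, however large $B$, the feasible set, or the distances between candidates may be. If the candidates are wrong, the algorithm still returns $x^*$.

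## 6. Submodular constraints

Wu et al. (2021) ask whether infeasibility information can guide algorithms for more general constraints. Decomposition methods for polymatroids are classical (Groenevelt 1991). Here we extend the guarantee of Theorem 1.

Let $\rho$ be an integer-valued nondecreasing submodular function on subsets of $[1:n]$, with $\rho(\emptyset)=0$. A nonnegative integer vector $x$ is *independent* if $\sum_{i\in A}x_i\le\rho(A)$ for all $A$. It is feasible if, in addition, its total is $B=\rho([1:n])$. Put $d_i=\rho(\{i\})$.

We use two standard facts (Murota 2003, Chapter 4). A nonnegative integer vector is independent exactly when some feasible vector dominates it, and the feasible vectors satisfy Proposition 1(a). Proposition 1(b) follows as before.

**Theorem 5.** *For every integer polymatroid and every choice of search trees, $x^*$ can be found with exactly $H$ moves and the evaluations described in Theorem 1. The algorithm uses $O((H+1)n^2)$ independence tests.*

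*Proof.* Given a trial vector $t\ne x^*$, it suffices to find a correct move using only its next and last units and $O(n^2)$ tests.

*Case 1: $t$ is not independent.* List its positive coordinates in increasing order of last unit. Let $C$ be the shortest initial segment such that $t$, with all other coordinates set to zero, is not independent. Let $k$ be its final member. We claim that $x_k^*<t_k$.

Suppose not. Among feasible vectors dominating $t$ on $C\setminus\{k\}$, choose $x$ with largest $x_k$. Then $x_k<t_k\le x_k^*$. By the exchange property, some $j$ with $x_j^*<x_j$ makes both $x^*-\mathbf e_k+\mathbf e_j$ and $x+\mathbf e_k-\mathbf e_j$ feasible. The choice of $x$ forces $j\in C\setminus\{k\}$ and $x_j=t_j$. Thus

$$
\operatorname{next}_j(x^*)\preceq\operatorname{last}_j(t)\prec\operatorname{last}_k(t)\preceq\operatorname{last}_k(x^*).
$$

This gives an improving pair of $x^*$, a contradiction.

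*Case 2: $t$ is independent and has total less than $B$.* Among the indices $k$ with $t+\mathbf e_k$ independent, choose the one with smallest next unit. We claim that $x_k^*>t_k$.

Suppose not, and take a feasible $x\ge t+\mathbf e_k$. Some $j$ with $x_j<x_j^*$ makes both $x-\mathbf e_k+\mathbf e_j$ and $x^*+\mathbf e_k-\mathbf e_j$ feasible. The first dominates $t+\mathbf e_j$, so $j$ was also a candidate. Hence

$$
\operatorname{next}_k(x^*)\preceq\operatorname{next}_k(t)\prec\operatorname{next}_j(t)\preceq\operatorname{last}_j(x^*),
$$

again a contradiction.

*Case 3: $t$ is feasible.* Test all pairs. If none is improving, then $t=x^*$. Otherwise take an improving pair $(i,j)$ and apply Case 2 to $t-\mathbf e_i$. The index $j$ is a candidate, and $\operatorname{next}_j(t)\prec\operatorname{next}_i(t-\mathbf e_i)$. The chosen index $k$ therefore differs from $i$, and $x_k^*>t_k$. $\square$

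## 7. Conclusions and future work

Violated intervals provide enough information to solve DRAP-NC through $n$ separate binary searches. The number of evaluations then depends on how well those searches anticipate the optimum. The same procedure repairs a solution after edits in time proportional to $r+D$, up to a logarithmic factor that is unavoidable in the range of Proposition 5(b).

For a single instance with many constraints, we have not shown that the factor $\log(m+2)$ is necessary. It remains open whether $O(n+H)$ time is possible for all $m$ and all search trees. Our results are theoretical. A natural next step is to test Algorithm 1 within local search for routing and speed optimization, where successive routes differ by a few splits and joins.
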